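# Leap-and-Forward: FDR Control with Nearly the Power of Benjamini–Hochberg in $\Theta(\log\log m)$ Bits on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network holds $m$ p-values, and its nodes want the discoveries of the pooled Benjamini–Hochberg (BH) procedure while exchanging few bits. We give an interactive randomized method, leap-and-forward, that controls the false discovery rate (FDR) at level $\alpha$ in finite samples under positive regression dependence (PRDS). For every vector of p-values, it makes all the rejections of BH with probability at least $1-\varepsilon$. For fixed $\alpha$ and $\varepsilon$, it sends $\mathcal O(\log\log m)$ bits over each link of any fixed connected network, and $\mathcal O((\log\log m)^3)$ bits over each link of a star with any number of nodes. We also prove two lower bounds on fixed networks, for $\alpha\le1/4$ and small $\varepsilon$, when two nodes hold at least $m^{5/6}$ p-values each. Order $\log\log m$ bits are necessary, even for independent p-values and unlimited rounds. Order $\log m$ bits are necessary if the nodes use a common threshold or reject only what BH rejects. The FDR proof rests on an upcrossing inequality for PRDS null p-values.

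## I. Introduction

When the hypotheses of a large testing problem are spread over a network, the nodes communicate so that they can test them under one global error guarantee. The standard benchmark is the Benjamini–Hochberg (BH) procedure [1] applied to the pooled p-values. It controls the false discovery rate (FDR) under positive dependence [2] and needs no model for the alternatives. We ask how many bits a network must exchange to keep both the FDR guarantee and the power of BH, whatever the number, strength and location of the signals.

The QuTE algorithm of Ramdas et al. [3] handles general topologies by forwarding p-values or their quantized versions [3], [4]. Iterative methods with one bit per sensor [5], [6] assume a broadcast channel and one statistic per sensor. Our starting point is the sample-and-forward method of Pournaderi and Xiang [7]. They showed that forwarding $M$ samples of each empirical CDF, at a cost of $\mathcal O(M\log m)$ bits, preserves finite-sample FDR control. Their power analysis is asymptotic and assumes a mixture model. With equispaced samples and positive p-values, their star algorithm makes either no rejections or at least $m/(M-1)$, so a fixed $M$ does not cover sparse signals.

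Proportion matching [8] also uses $\mathcal O(\log m)$ bits per node. It matches BH asymptotically when the nodes share one alternative distribution. Greedy aggregation [8] aims at more power than BH, and a recent version controls the FDR in finite samples for independent nulls with $\mathcal O(\sqrt m\log m)$ bits [9]. A communication lower bound appears in [10], for the different setting in which all sites observe the same hypotheses.

We determine the optimal order of communication on a fixed network. For a fixed level $\alpha$ and tolerance $\varepsilon$, our results are as follows.

- **Achievability.** *Leap-and-forward* controls the FDR under the same PRDS condition as BH. On every input, it makes all BH rejections with probability at least $1-\varepsilon$. It uses $\mathcal O(\log^2N\cdot\log\log m+\log^3N)$ bits per link on any connected network of $N$ nodes (Theorems 1 and 3). On a star, $\mathcal O((\log\log m)^3)$ bits per link suffice for every $N$ (Theorem 2).
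- **Converse.** Suppose that the network is fixed, $\alpha\le1/4$, $\varepsilon\le1/200$, and two nodes hold at least $m^{5/6}$ p-values each. Then $\Omega(\log\log m)$ bits are necessary, even under independence and a weaker power requirement (Theorem 4).
- **A barrier for the usual approach.** Under the same conditions, $\Omega(\log m)$ bits are necessary for every method that uses a common threshold or rejects only what BH rejects (Theorem 5). The latter class contains QuTE and sample-and-forward.

The BH threshold can lie at any of about $\log m$ geometric scales. Deciding whether the local counts add up to enough at one common scale is a set-disjointness problem, which explains the barrier. Our method avoids this decision. Each node reports only its best value in a window of scales, so the network can leap over many scales without passing the BH threshold. If no common scale appears after a random, bounded number of leaps, a randomly drawn node rejects at its own best scale. This is valid because the normalized count of null p-values cannot oscillate many times.

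Several ingredients come from earlier work. The normalized null count is a reverse martingale under independence [11], although it need not be one under PRDS [12]. We use the fact that under PRDS it is a demimartingale in the sense of Newman and Wright [13], and we adapt their upcrossing argument. The bound at monotone thresholds is the lemma of [14], [15] that is also used in [7]. Randomization has been used to gain power under FDR constraints in [16], [17].

## II. Multiple Testing and FDR Control

Let $\mathbf P=(P_1,\dots,P_m)$, $m\ge3$, be the p-values and let $\mathcal H_0$ be the set of true nulls. For $j\in\mathcal H_0$ we have $F_j(t):=\mathbb P(P_j\le t)\le t$. The marginal distributions of the non-null p-values are arbitrary. A procedure makes $R$ rejections, of which $V$ are false and $T=R-V$ are true. We write $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

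Fix $\alpha\in(0,1)$, and let $R_{\rm BH}$ be the largest $k\ge0$ such that at least $k$ p-values are at most $\alpha k/m$. The BH procedure rejects the p-values that are at most $\tau_{\rm BH}=\alpha R_{\rm BH}/m$. It has $\mathrm{FDR}\le\alpha$ under the following condition [2], [15], which covers independent p-values.

**Assumption 1 (PRDS).** For every $j\in\mathcal H_0$ and every non-decreasing measurable set $\mathcal D\subseteq[0,1]^m$, the function $t\mapsto\mathbb P(\mathbf P\in\mathcal D\mid P_j\le t)$ is non-decreasing on $\{t:F_j(t)>0\}$.

The network is a connected graph with $N\ge2$ nodes, and each hypothesis belongs to one node. All nodes know the graph, $m$, $\alpha$, and a tolerance $\varepsilon\in(0,1]$. A *protocol* exchanges bits over noiseless links in any number of rounds. It may use private or shared coins, independent of $\mathbf P$.

Each node decides on its own hypotheses as a function of its p-values, the coins, and the string of bits it has received. Thus silence carries no information. The *cost* of a protocol is the largest number of bits that cross one link, over all links, inputs and coins.

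We use two notions of matching the power of BH. A protocol is *$\varepsilon$-retaining* if, for every fixed vector of p-values, it makes all the BH rejections with probability at least $1-\varepsilon$. Its *power loss* is

$$\mathrm{Loss}=\mathbb E\left[\left(1-T/T_{\rm BH}\right)_+\right],$$

where $T_{\rm BH}$ is the number of true rejections of BH and the integrand is zero if $T_{\rm BH}=0$. The positive part prevents a rare large gain from offsetting frequent losses, as it could for the rule that rejects everything with probability $\alpha$.

An $\varepsilon$-retaining protocol has $\mathrm{Loss}\le\varepsilon$ under every distribution. Our protocols are $\varepsilon$-retaining, while our lower bounds assume only a small loss.

## III. Leap-and-Forward for Star Networks

We first treat a star, counting the center as one of the $N$ nodes. For a set $G$ of nodes, let $R_G(t)$ be the number of its p-values that are at most $t$, and let $V_G(t)$ be the number of nulls among them. We write the subscript $i$ for a single node and omit the subscript for the whole network. Put

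$$\eta=\frac{\varepsilon}{40},\qquad \beta=(1+6\eta)\alpha,\qquad L=\left\lceil\frac{\log m}{\log(1+\eta)}\right\rceil .$$

A *scale* is an integer $s\in\{0,\dots,L\}$. Its threshold and the *weight* of $G$ at that scale are

$$t_s=\alpha(1+\eta)^{-s},\qquad w_G(s)=\frac{\beta R_G(t_s)}{m\,t_s}.$$

Larger scales have smaller thresholds, and $t_L\le\alpha/m$. The inequality $w(s)\ge1$ says that the pooled empirical CDF reaches the line $t/\beta$ at $t_s$.

### A. Leap-and-Forward: Star Networks

Let $Q=\lceil N/\eta\rceil$. Node $i$ rounds its weights down to $q_i(s)=\min\{1,\lfloor Qw_i(s)\rfloor/Q\}$. A *window* is an interval $I$ of scales. It is *full* if

$$\sum_{i=1}^N\ \max_{s\in I}q_i(s)\ge1. \tag{1}$$

A scale $s$ is a *crossing* if the window $\{s\}$ is full. To *test* a window, each node sends its term of (1), and the center returns the one-bit answer.

With $N_*=N$, define

$$J=\left\lceil\frac{\log\big((N_*+1)/(\eta\alpha)\big)}{\log(1+\eta)}\right\rceil,\qquad K=\left\lceil\frac{2J}{\eta}\right\rceil. \tag{2}$$

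The method has four steps.

1. **Initialize:** With probability $\varepsilon/2$ the center *abstains*, and nothing is rejected. Otherwise it draws $\kappa$ uniformly from $\{1,\dots,K\}$, sets $Z_0=0$, and runs steps 2 and 3 for $\ell=1,\dots,\kappa$.
2. **Leap:** By binary search, find the smallest scale $B_\ell$ such that $[Z_{\ell-1},B_\ell]$ is full. If there is none, stop without rejections.
3. **Scan:** Set $Z_\ell=B_\ell+J$, and test the scales $B_\ell,\dots,Z_\ell\wedge L$ in order. At the first crossing $s$, every node rejects its p-values that are at most $t_s$, and the method stops. If there is no crossing and $Z_\ell\ge L$, stop without rejections.
4. **Draw a lottery:** If the method has not stopped, let $r_i$ maximize $q_i$ on the last full window $[Z_{\kappa-1},B_\kappa]$. The center draws one node $i$ with probability $\pi_i$ proportional to $q_i(r_i)$. That node uses the threshold $t_{r_i}$, and all other nodes use $t_{Z_\kappa}$.

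The statistical analysis uses only the three properties below. We state them in a form that also covers Section III-D, where a group of nodes can win the lottery together.

- **(F1)** A window that contains a full window is full. A full window stays full when p-values decrease.
- **(F2)** Every scale with $w(s)\ge1+4\eta$ is a crossing, and every crossing has $w(s)\ge1$.
- **(F3)** For a full window without crossings, the lottery candidates are the single nodes of a set $H$ with $|H|\le N_*$, and possibly the group $H^c$ of all other nodes. Each candidate $G$ has a scale $r_G$ in the window and is drawn with probability $\pi_G\le w_G(r_G)$.

Property (F1) is immediate from (1). For (F2), note that $q_i\le w_i$, and that $\sum_iq_i(s)\ge w(s)-\eta$ unless some $q_i(s)$ equals one. For (F3), let $H$ contain all nodes. By (1), we have $\pi_i\le q_i(r_i)\le w_i(r_i)$.

Let $\sigma$ be the smallest crossing, with $\sigma=\infty$ if there is none. For the analysis, we continue the recursion for $B_\ell$ and $Z_\ell$ up to $\ell=K$, whether or not the method has stopped. Both are set to $\infty$ when the required full window does not exist. Define

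$$S_\ell=\min\{Z_\ell,\sigma,L\},\qquad 0\le\ell\le K .$$

These scales do not depend on $\kappa$, and $S_0\le\dots\le S_K$.

**Lemma 1.** *Under (F1), each $S_\ell$ is a non-decreasing function of the p-values. If the center does not abstain, then one of the following occurs:*

- *(a) $\sigma=\infty$ and nothing is rejected;*
- *(b) $\sigma=S_\kappa$ and every node uses the threshold $t_\sigma$;*
- *(c) $\sigma>Z_\kappa$, the lottery is drawn, and $[S_{\kappa-1},S_\kappa]=[Z_{\kappa-1},Z_\kappa]$.*

*Proof.* Decrease the p-values, and mark the new quantities with primes. By (F1), $\sigma'\le\sigma$. Suppose that $Z'_{\ell-1}\le Z_{\ell-1}$ and $B_\ell<\infty$. Then $[Z'_{\ell-1},B_\ell]$ is full for the new p-values, so $B'_\ell\le B_\ell$. By induction, $Z'_\ell\le Z_\ell$ for all $\ell$, which proves the first claim.

Suppose that leap $\ell$ starts with $\sigma\ge Z_{\ell-1}$, as the first leap does. If $\sigma$ is finite, then $[Z_{\ell-1},\sigma]$ is full, and so $B_\ell\le\sigma$. The scan therefore finds $\sigma$ if $\sigma\le Z_\ell$, and otherwise $\sigma>Z_\ell$. The two stopping rules without rejections can apply only when $\sigma=\infty$. Induction on $\ell$ gives the three cases. ∎

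### B. FDR Control

The scale $r_i$ used by the lottery winner is not monotone in the p-values, so the argument of [7], [14], [15] does not apply to it. We show that the null counts at $r_i$ are nevertheless close, after normalization, to those at the monotone scale $S_\kappa$.

For $j\in\mathcal H_0$, let $\xi_j(s)=\mathbf 1\{P_j\le t_s\}/F_j(t_s)$ if $F_j(t_s)>0$. Otherwise let $\xi_j(s)=\xi_j(s-1)$, with $\xi_j(-1)=1$. For a fixed set $G$ of nodes, define

$$X_G(s)=\frac\beta m\sum_{j\in\mathcal H_0\text{ held by }G}\xi_j(s).$$

This process is non-negative and is non-increasing in the p-values. Its mean $\mu_G$ does not depend on $s$, and $\mu=\sum_i\mu_i\le\beta$. Since $F_j(t)\le t$, almost surely

$$\frac{\beta V_G(t_s)}{m\,t_s}\le X_G(s)\qquad\text{for all }G\text{ and }s. \tag{3}$$

**Lemma 2.** *Under Assumption 1, the following hold for every fixed $G$.*

- *(i) If a random scale $S$ is a non-decreasing function of the p-values, then $\mathbb EX_G(S)\le\mu_G$.*
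- *(ii) For $0<a<b$, let $C(a,b)$ count the indices $\ell\in\{1,\dots,K\}$ such that, on $[S_{\ell-1},S_\ell]$, the process $X_G$ takes both a value at most $a$ and a value at least $b$. Then $\mathbb E\,C(a,b)\le2\mu_G/(b-a)$.*

*Proof.* Let $A$ be an event that is preserved when p-values decrease. If $F_j(t_s)>0$, then $\mathbb E[\mathbf 1_A\xi_j(s)]=\mathbb P(A\mid P_j\le t_s)$. By Assumption 1, this is non-decreasing in $s$. Once $F_j(t_s)=0$, the process $\xi_j$ stops changing. Summing over $j$ gives

$$\mathbb E\big[\mathbf 1_A\,(X_G(s+1)-X_G(s))\big]\ge0,\qquad 0\le s<L. \tag{4}$$

Part (i) follows by applying (4) to each term of the identity

$$X_G(S)=X_G(L)-\sum_{s<L}\mathbf 1\{S\le s\}\,(X_G(s+1)-X_G(s)).$$

For (ii), let $h_s=1$ if there is a scale $r\le s$ such that $X_G(r)\ge b$ and $X_G>a$ throughout $[r,s]$. Let $h_s=0$ otherwise. The event $\{h_s=1\}$ is preserved when p-values decrease.

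Call a maximal interval on which $h=1$ a run, and let $\rho$ be the number of runs. Every run starts at a scale where $X_G\ge b$. A run that ends at $s<L$ has $X_G(s+1)\le a$. Telescoping over each run, we obtain

$$\sum_{s<L}h_s\,(X_G(s+1)-X_G(s))\le X_G(L)-(b-a)\rho .$$

The left side has non-negative mean by (4), so $\mathbb E\rho\le\mu_G/(b-a)$.

Each window counted by $C(a,b)$ contains two consecutive scales at which $h$ differs. Different windows share no such pair, and there are at most $2\rho$ such pairs. ∎

The bound in (ii) does not depend on the number of scales. This is why the number of leaps need not grow with $m$. Let $a_k=(1+\eta)^{k-J}$ for $0\le k\le J$. By (2),

$$(N_*+1)\,a_0\le\eta\alpha. \tag{5}$$

**Lemma 3.** *Under Assumption 1, for every fixed $G$ there is a random variable $\Delta_G\ge0$ with $\mathbb E\Delta_G\le\eta\mu_G$ such that, for all $r,r'\in[S_{\kappa-1},S_\kappa]$,*

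$$1\wedge X_G(r)\le(1+\eta)^2X_G(r')+(1+\eta)(a_0+\Delta_G). \tag{6}$$

*Proof.* Let $\Delta_G$ be the sum of $a_{k+1}-a_k$ over those $k<J$ for which $X_G$ takes both a value at most $a_k$ and a value at least $a_{k+1}$ on $[S_{\kappa-1},S_\kappa]$. Since $\kappa$ is uniform and independent of the p-values, Lemma 2(ii) gives $\mathbb E\Delta_G\le2J\mu_G/K\le\eta\mu_G$.

Inequality (6) is clear if $X_G(r)<a_0$ or $X_G(r')>1$. Otherwise, let $a_v$ be the largest level that is at most $1\wedge X_G(r)$, and let $a_u$ be the smallest level that is at least $X_G(r')$. Then

$$1\wedge X_G(r)\le(1+\eta)a_v,\qquad a_u\le a_0+(1+\eta)X_G(r').$$

Every $k$ with $u\le k<v$ contributes to $\Delta_G$, so $a_v\le a_u+\Delta_G$. These three inequalities give (6). ∎

**Proposition 1.** *Suppose that Assumption 1 and (F1) hold. Let $\mathcal E$ be an event, determined by the p-values, on which (F2) and (F3) hold. Then the method without abstention satisfies*

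$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1_{\mathcal E}]\le(1+16\eta)\alpha .$$

*Proof.* Fix $\kappa$ and p-values in $\mathcal E$, and consider the cases of Lemma 1. In case (a), the FDP is zero. In case (b), (3) and (F2) give $\mathrm{FDP}\le X(\sigma)/w(\sigma)\le X(S_\kappa)$.

In case (c), consider the candidates with $\pi_G>0$. If $G$ wins, then

$$\mathrm{FDP}\le\frac{V_G(t_{r_G})}{R_G(t_{r_G})}+\frac{V(t_{Z_\kappa})}{R_G(t_{r_G})}. \tag{7}$$

We average each term over the lottery. For the second term, $\pi_G\le w_G(r_G)$ and $r_G\le Z_\kappa-J$ give

$$\pi_G\frac{V(t_{Z_\kappa})}{R_G(t_{r_G})}\le\frac{\beta V(t_{Z_\kappa})}{m\,t_{r_G}}\le a_0X(S_\kappa).$$

There are at most $N_*+1$ candidates, so by (5) this term averages to at most $\eta X(S_\kappa)$.

Let $\Phi$ be the average of the first term of (7), and note that $\Phi\le1$. By (3) and (F3), candidate $G$ contributes at most $1\wedge X_G(r_G)$ to $\Phi$. Let $r$ be the scale of the group $H^c$, or any scale of the window if that group is not a candidate. Applying (6) to each node of $H$, with the scales $r_i$ and $r$, yields

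$$\begin{aligned}\Phi&\le X_{H^c}(r)+\sum_{i\in H}\big(1\wedge X_i(r_i)\big)\\&\le(1+\eta)^2X(r)+(1+\eta)\Big(N_*a_0+\sum_{i=1}^N\Delta_i\Big).\end{aligned}$$

Because $\Phi\le1$, we may replace $X(r)$ by $1\wedge X(r)$ in the final bound. We now apply (6) to the whole network, with the scales $r$ and $S_\kappa$, and use (5). In all three cases, the FDP averaged over the lottery is therefore at most

$$\big((1+\eta)^4+\eta\big)X(S_\kappa)+(1+\eta)^3\Big(\eta\alpha+\Delta+\sum_{i=1}^N\Delta_i\Big).$$

This expression is non-negative, so we may take its expectation without the indicator of $\mathcal E$. Lemmas 1 and 2(i) give $\mathbb EX(S_\kappa)\le\beta$, and Lemma 3 gives $\mathbb E[\Delta+\sum_i\Delta_i]\le2\eta\beta$. The expectation is thus at most $\alpha f(\eta)$, where

$$f(\eta)=\big((1+\eta)^4+\eta\big)(1+6\eta)+(1+\eta)^3(3\eta+12\eta^2).$$

The function $f$ is convex on $[0,1/40]$, with $f(0)=1$ and $f(1/40)<1.4$. Hence $f(\eta)\le1+16\eta$. ∎

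### C. Power and Communication Analysis

**Proposition 2.** *If (F1) and (F2) hold and the center does not abstain, then the method makes every BH rejection.*

*Proof.* We may assume $R_{\rm BH}\ge1$, so that $t_L\le\tau_{\rm BH}\le t_0$. Let $s$ be the largest scale with $t_s\ge\tau_{\rm BH}$. Then $t_s\le(1+\eta)\tau_{\rm BH}$, and

$$w(s)\ge\frac{\beta R_{\rm BH}}{m(1+\eta)\tau_{\rm BH}}=\frac{1+6\eta}{1+\eta}\ge1+4\eta .$$

By (F2), $\sigma\le s$, which excludes case (a) of Lemma 1. In cases (b) and (c), every node uses a threshold of at least $t_\sigma\ge\tau_{\rm BH}$. ∎

**Theorem 1.** *On a star, leap-and-forward is $\varepsilon$-retaining and has $\mathrm{FDR}\le\alpha$ under Assumption 1. With $\Lambda=\log(N/(\alpha\varepsilon))$, its cost is*

$$\mathcal O\big(\varepsilon^{-2}\Lambda^2\log\log m+\varepsilon^{-3}\Lambda^3\big), \tag{8}$$

*where the implied constant is absolute.*

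*Proof.* Retention follows from Proposition 2. Properties (F1)–(F3) hold for all p-values, so Proposition 1 gives $\mathrm{FDR}\le(1-\varepsilon/2)(1+16\eta)\alpha\le\alpha$.

Each leap takes at most $\lceil\log_2(L+2)\rceil$ tests, each scan at most $J+1$, and the lottery one more. The nodes can work out the next window from the earlier answers, so a test costs $\mathcal O(\log Q)=\mathcal O(\Lambda)$ bits per link. Announcing abstention, continuation and the winner costs $\mathcal O(K)$ further bits. Now (8) follows from $J=\mathcal O(\Lambda/\varepsilon)$, $K=\mathcal O(\Lambda/\varepsilon^2)$ and $\log L=\mathcal O(\log\log m+\Lambda)$. ∎

**Remark 1.** Abstention can be traded for a small change of level. Run without abstention at level $\alpha/(1+\varepsilon/2)$, the method has $\mathrm{FDR}\le\alpha$ under Assumption 1 and *always* makes every rejection of BH at that reduced level.

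### D. Stars with Many Nodes

The bound (8) grows with $N$. On a star, this dependence can be removed by having each node first forward one bit about one random scale. From these bits, the center estimates the total of all the small weights at every scale. Only polylogarithmically many nodes then need to enter the lottery individually. The proof is in Appendix A.

**Theorem 2.** *On a star with any number of nodes, there is an $\varepsilon$-retaining protocol that has $\mathrm{FDR}\le\alpha$ under Assumption 1 and cost*

$$\mathcal O\left(\varepsilon^{-3}\log^3\frac{2\log m}{\alpha\varepsilon}\right).$$

## IV. Multihop Networks with General Topologies

The method of Section III-A needs only sums and one weighted draw. Both can be carried out on a spanning tree whose root acts as the center.

1. **Aggregate:** To test a window, each node adds its term of (1) to the sums received from its children, and forwards the result to its parent.
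2. **Announce:** The root sends the one-bit answer, and its other one-bit decisions, down the tree.
3. **Pass a token:** For the lottery, the nodes aggregate over the last full window, and the root starts with a token. A node holding the token keeps it or passes it to a child. The probabilities are proportional to its own term and to the children's sums. The node that keeps the token wins.

**Theorem 3.** *On every connected network, leap-and-forward is $\varepsilon$-retaining, has $\mathrm{FDR}\le\alpha$ under Assumption 1, and has cost bounded by (8).*

*Proof.* The tests have the same outcomes as on a star. The probabilities along the path of the token telescope to $\pi_i$. Hence, for every input, the rejection set has the same distribution as in Theorem 1. Each partial sum is a multiple of $1/Q$ in $[0,N]$, so it takes $\mathcal O(\log(NQ))=\mathcal O(\Lambda)$ bits. The token takes one bit per link. ∎

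## V. Lower Bounds

Call a protocol *$(\alpha,\varepsilon)$-adequate* if $\mathrm{FDR}\le\alpha$ and $\mathrm{Loss}\le\varepsilon$ whenever the p-values are independent and the nulls are uniform. The first lower bound places no restriction on the form of the rejection set. It is proved in Appendix B.

**Theorem 4.** *Let $\alpha\le1/4$, and suppose that some node holds $n$ p-values, where $2\le n\le m/2$. In every $(\alpha,1/200)$-adequate protocol, some node receives at least*

$$\log_2\log_2n-\log_2N-15$$

*bits in the worst case.*

A protocol has a *common threshold* if its rejection set is always empty or of the form $\{j:P_j\le\tau\}$, where $\tau$ may depend on the data and the coins. The next bound is proved in Appendix C.

**Theorem 5.** *Fix $\alpha\le1/4$, and split the nodes into two sets that hold at least $m^{5/6}$ p-values each. Suppose that an $(\alpha,1/10)$-adequate protocol has a common threshold, or rejects only hypotheses that BH rejects. Then $\Omega(\log m)$ bits pass between the two sets in the worst case.*

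**Corollary 1.** *Fix a connected network, $\alpha\le1/4$ and $\varepsilon\le1/200$. Let $m\to\infty$, with two nodes holding at least $m^{5/6}$ p-values each. The least cost of an $(\alpha,\varepsilon)$-adequate protocol is $\Theta(\log\log m)$. Among protocols with a common threshold, it is $\Theta(\log m)$. Both orders are unchanged if the protocol must be $\varepsilon$-retaining and control the FDR under Assumption 1.*

*Proof.* The number of links is fixed, and the smaller of the two nodes holds at most $m/2$ p-values. Theorems 4 and 5 therefore give the lower bounds, and Theorem 3 gives the first upper bound.

For the second upper bound, abstain with probability $\varepsilon/2$. Otherwise test all $L+1$ scales, and use the threshold $t_\sigma$ if $\sigma<\infty$. This costs $\mathcal O(\log m)$ bits, and it is $\varepsilon$-retaining by the proof of Proposition 2. Since $\mathrm{FDP}\le X(\sigma\wedge L)$, Lemma 2(i) gives $\mathrm{FDR}\le(1-\varepsilon/2)\beta\le\alpha$. ∎

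## VI. Conclusion

Under the conditions of Corollary 1, finite-sample FDR control with nearly the power of BH costs $\Theta(\log\log m)$ bits per link. Allowing positive dependence does not change this order, whereas insisting on a common threshold raises it to $\Theta(\log m)$.

These results concern orders of growth. Leap-and-forward uses many rounds and has large constants, and we claim no saving at moderate $m$. The optimal dependence on $\varepsilon$ remains open. We also do not know whether a bound free of $N$, as in Theorem 2, holds on every topology.

## Appendix: Proofs

### A. Proof of Theorem 2

We keep the four steps of Section III-A, but change the definition of a full window and the lottery. Put

$$\delta=\frac{\eta^2}{3(L+1)\ln\big(2(L+1)/(\eta\alpha)\big)},\qquad N_*=\frac{2(L+1)}{\delta},$$

and define $J$ and $K$ by (2) with this $N_*$.

*Sampling the small weights.* Each node $i$ independently draws a uniform scale $s_i$ and a uniform $U_i\in(0,1)$. It sends $s_i$ and the bit $\chi_i=\mathbf 1\{w_i(s_i)\ge\delta U_i\}$. The center forms

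$$z(s)=(L+1)\,\delta\sum_i\chi_i\mathbf 1\{s_i=s\}.$$

For fixed p-values, $z(s)$ is a sum of independent variables in $[0,(L+1)\delta]$, with mean $y(s)=\sum_i(w_i(s)\wedge\delta)$. Let $\mathcal E$ be the event that

$$|z(s)-y(s)|\le\eta\,(1\vee y(s))\qquad\text{for all }s. \tag{9}$$

For every vector of p-values, Bernstein's inequality and a union bound give

$$\mathbb P(\mathcal E^c)\le2(L+1)\exp\left(-\frac{\eta^2}{3(L+1)\delta}\right)=\eta\alpha .$$

*Full windows.* Node $i$ rounds the remainder of its weight down to

$$e_i(s)=\min\left\{2,\ \eta\delta\left\lfloor\frac{(w_i(s)-\delta)_+}{\eta\delta}\right\rfloor\right\}.$$

We now call a window $I$ full if

$$\max_{s\in I}z(s)+\sum_i\max_{s\in I}e_i(s)\ge1+\eta. \tag{10}$$

For fixed coins $(s_i,U_i)_i$, both $z$ and the $e_i$ are non-increasing in the p-values. Thus (F1) holds. We verify (F2) and (F3) on $\mathcal E$.

Suppose that $w(s)\ge1+4\eta$. If some $e_i(s)=2$, then $s$ is a crossing. Otherwise $e_i(s)\ge(w_i(s)-\delta)_+-\eta(w_i(s)\wedge\delta)$ for every $i$, so

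$$\sum_ie_i(s)\ge w(s)-(1+\eta)y(s).$$

Using (9) and $1\vee y(s)\le w(s)$, we obtain

$$z(s)+\sum_ie_i(s)\ge(1-2\eta)w(s)\ge1+\eta .$$

This proves the first half of (F2).

Next let $I$ be full. Let $r$ maximize $z$ on $I$, and let $r_i$ maximize $e_i$ on $I$. By (9), either $y(r)\ge1$ or $y(r)\ge z(r)-\eta$. In view of (10), both cases give $y(r)+\sum_ie_i(r_i)\ge1$.

Put $H=\{i:e_i(r_i)>0\}$. For $i\in H$, let $c_i=\delta+e_i(r_i)$, so that $c_i\le w_i(r_i)$. Since $y(r)\le w_{H^c}(r)+\delta|H|$, we have

$$w_{H^c}(r)+\sum_{i\in H}c_i\ge1. \tag{11}$$

For $I=\{s\}$, this gives $w(s)\ge1$, which is the second half of (F2).

*The lottery.* Draw node $i\in H$, with the scale $r_i$, with probability $c_i/(1\vee\sum_{j\in H}c_j)$. Draw the group $H^c$, with the scale $r$, with the remaining probability. Every node of the winning candidate $G$ uses the threshold $t_{r_G}$, and all other nodes use $t_{Z_\kappa}$. By $c_i\le w_i(r_i)$ and (11), every candidate has $\pi_G\le w_G(r_G)$.

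If $I$ has no crossing, then $w(s)<2$ on $I$ by (F2). At each scale of $I$, at most $2/\delta$ nodes can then have weight above $\delta$. Hence $|H|\le N_*$, which proves (F3).

*The guarantees.* The coins $(s_i,U_i)_i$ are independent of the p-values, so Proposition 1 applies conditionally on them. Bounding the FDP by one on $\mathcal E^c$ gives

$$\mathrm{FDR}\le(1-\varepsilon/2)(1+17\eta)\alpha\le\alpha .$$

By Proposition 2, some BH rejection is missed with probability at most $\varepsilon/2+\eta\alpha\le\varepsilon$.

Finally, let $\Lambda'=\log(2\log m/(\alpha\varepsilon))$. The quantities $\log L$, $\log(1/(\eta\delta))$ and $\log N_*$ are all $\mathcal O(\Lambda')$. The sampling step, the lottery and each test therefore cost $\mathcal O(\Lambda')$ bits per link. The number of tests is $\mathcal O(K(\log L+J))=\mathcal O(\varepsilon^{-3}\Lambda'^2)$. ∎

### B. Proof of Theorem 4

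We place $k$ strong signals at one node and weak signals elsewhere. The other nodes must then make on the order of $k$ rejections, although their own data say nothing about $k$.

The claim is trivial for $n<2^{32}$, so assume $n\ge2^{32}$. Let node 1 be the node with $n$ p-values, and put $\theta=2\alpha/(1-2\alpha)\le1$. For each power of two $k\in[2^{16},n]$, consider the following model with independent p-values.

- At node 1, there are $k$ non-null p-values, uniform on $[0,\alpha/m]$. The others are uniform nulls.
- At the other nodes, each hypothesis is independently null with probability $1/2$. Null p-values are uniform on $[0,1]$, and non-null p-values are uniform on $[0,\theta]$.

The FDR and loss guarantees hold conditionally on the set of nulls, so they also hold in this model. Let $Y_i$ be the number of rejections at node $i$, and let $Y=\sum_{i\ne1}Y_i$.

*The FDR bounds $Y$ from above.* Given the p-values and the coins, each hypothesis outside node 1 is null with probability at least $\theta/(1+\theta)=2\alpha$. On the event $Y\ge4k$, the conditional mean of the FDP is therefore at least $2\alpha(R-k)/R\ge3\alpha/2$. It follows that $\mathbb P(Y\ge4k)\le2/3$.

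*The loss bounds $Y$ from below.* The signals at node 1 ensure that $\tau_{\rm BH}\ge\alpha k/m$. The number of non-null p-values outside node 1 that are at most $\alpha k/m$ is binomial, with mean

$$\frac{(m-n)\alpha k}{2m\theta}\ge\frac{k}{16}.$$

By Chebyshev's inequality, this number is less than $k/20$ with probability at most $400/k<0.01$. If it is at least $k/20$ and $Y\le k/100$, then

$$1-\frac{T}{T_{\rm BH}}\ge1-\frac{1.01}{1.05}>\frac1{27}.$$

Thus $\mathbb P(Y\le k/100)\le27/200+0.01<1/6$.

The two bounds give $\mathbb P(k/100<Y<4k)\ge1/6$, and consequently

$$\sum_{i\ne1}\mathbb E\left[\frac{Y_i}{k}\mathbf 1\{Y_i<4k\}\right]\ge\frac1{600}. \tag{12}$$

*Counting the possible outputs.* Couple the models so that the coins and the p-values outside node 1 are the same for all $k$, and fix these. Suppose that no node ever receives more than $b$ bits. Then, for $i\ne1$, the count $Y_i$ takes fewer than $2^{b+1}$ values as $k$ varies.

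For any fixed value $y$, the sum of $y/k$ over the powers of two $k>y/4$ is less than $8$. There are at least $\frac12\log_2n$ admissible values of $k$. Summing (12) over them gives

$$\frac{\log_2n}{1200}\le N\,2^{b+4},$$

which implies the claim. ∎

### C. Proof of Theorem 5

We use the set-disjointness lower bound [18], [19]. Two parties hold $x,y\in\{0,1\}^d$ and must decide whether $x_j=y_j=1$ for some $j$. If they err with probability at most $1/3$ on every input, then they exchange $\Omega(d)$ bits in the worst case, even with shared coins.

Index the coordinates by the integers $j$ for which $k_j=2\cdot16^j$ lies in $[m^{2/3},m^{5/6}]$. There are $d=\Theta(\log m)$ of them. Each party simulates one of the two sets of nodes.

For every $j$ at which its input is one, a party creates $k_j/2$ non-null p-values equal to $\alpha k_j/m$. This uses fewer than $m^{5/6}$ of its hypotheses. It fills the remaining positions with independent uniform nulls. The parties run the protocol, and then spend two more bits to learn whether anything was rejected.

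*Intersecting inputs.* If $x_j=y_j=1$, then $k_j$ non-null p-values equal $\alpha k_j/m$, and BH rejects them. Hence $T_{\rm BH}\ge1$. The bound on the loss implies that the protocol rejects something with probability at least $0.9$.

*Disjoint inputs.* No non-null p-value is below $\alpha m^{-1/3}$. Summing a geometric series shows that, for every $t$, at most $\frac8{15}\,mt/\alpha$ non-null p-values lie in $[0,t]$.

There are at least $m-2m^{5/6}$ nulls. By the Dvoretzky–Kiefer–Wolfowitz inequality, $V(t)$ is within $m^{0.6}$ of its mean for all $t$ with probability $1-o(1)$, uniformly over the inputs. On this event, for large $m$,

$$V(t)\ge0.95\,mt\qquad\text{for all }t\in[\alpha m^{-1/3},1].$$

A threshold below this range rejects only nulls. So on the same event, every non-empty set of the form $\{j:P_j\le t\}$ has

$$\mathrm{FDP}\ge\frac{0.95\,\alpha}{0.95\,\alpha+8/15}\ge1.23\,\alpha .$$

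A procedure with a common threshold and $\mathrm{FDR}\le\alpha$ therefore rejects something with probability at most $1/1.23+o(1)$, which is below $0.85$ for large $m$. BH is itself such a procedure. The same bound thus holds for every protocol that rejects only what BH rejects.

The simulation accepts intersecting inputs with probability at least $0.9$ and disjoint inputs with probability at most $0.85$. A constant number of independent repetitions solves set disjointness with error at most $1/3$. The protocol must therefore send $\Omega(d)=\Omega(\log m)$ bits between the two sets. ∎

## References

[1] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *J. Roy. Statist. Soc. B*, vol. 57, pp. 289–300, 1995.

[2] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, vol. 29, pp. 1165–1188, 2001.

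[3] A. Ramdas, J. Chen, M. J. Wainwright, and M. I. Jordan, "QuTE: decentralized multiple testing on sensor networks with false discovery rate control," in *Proc. IEEE CDC*, 2017. Extended version: arXiv:2210.04334.

[4] Y. Xiang, "Distributed false discovery rate control with quantization," in *Proc. IEEE ISIT*, 2019, pp. 246–249.

[5] E. B. Ermis and V. Saligrama, "Distributed detection in sensor networks with limited range multimodal sensors," *IEEE Trans. Signal Process.*, vol. 58, pp. 843–858, 2010.

[6] P. Ray and P. K. Varshney, "False discovery rate based sensor decision rules for the network-wide distributed detection problem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 47, pp. 1785–1799, 2011.

[7] M. Pournaderi and Y. Xiang, "Sample-and-forward: communication-efficient control of the false discovery rate in networks," arXiv:2210.02555, 2022.

[8] M. Pournaderi and Y. Xiang, "On large-scale multiple testing over networks: an asymptotic approach," arXiv:2211.16059, 2022.

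[9] M. Pournaderi, "Finite-sample FDR control for greedy aggregation over networks," arXiv:2609.14170, 2026.

[10] W. Su, J. Qian, and L. Liu, "Communication-efficient false discovery rate control via knockoff aggregation," arXiv:1506.05446, 2015.

[11] J. D. Storey, J. E. Taylor, and D. Siegmund, "Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach," *J. Roy. Statist. Soc. B*, vol. 66, pp. 187–205, 2004.

[12] P. Heesen and A. Janssen, "Inequalities for the false discovery rate (FDR) under dependence," arXiv:1410.8290, 2014.

[13] C. M. Newman and A. L. Wright, "Associated random variables and martingale inequalities," *Z. Wahrsch. Verw. Gebiete*, vol. 59, pp. 361–371, 1982.

[14] G. Blanchard and E. Roquain, "Two simple sufficient conditions for FDR control," *Electron. J. Statist.*, vol. 2, pp. 963–992, 2008.

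[15] A. Ramdas, R. F. Barber, M. J. Wainwright, and M. I. Jordan, "A unified treatment of multiple testing with prior knowledge using the p-filter," *Ann. Statist.*, vol. 47, pp. 2790–2821, 2019.

[16] Y. Nie and Y. Wu, "Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle," arXiv:2302.06809, 2023.

[17] Z. Xu and A. Ramdas, "More powerful multiple testing under dependence via randomization," arXiv:2305.11126, 2023.

[18] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, pp. 545–557, 1992.

[19] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, pp. 385–390, 1992.
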